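# Randomized Response Is Computationally Suboptimal for Inferring Ground Truth Under Local Attribute Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private crowdsourcing usually protects each answer by randomized response and leaves the inference to the server. Local attribute differential privacy (LADP) also allows mechanisms that mix the answers of a user. We ask whether the choice of mechanism changes the *computational* cost of inferring the ground truth, and show that it does. Consider $n$ users, of whom $n^\delta$, with $\delta<1/2$, are experts of accuracy $(1+\theta)/2$ and the rest are spammers. With unlimited computation, randomized response needs order $\theta^{-2}\epsilon^{-2}\log n$ tasks, and no one-round mechanism needs fewer. However, under the $k$-part bipartite planted clique conjecture, its output cannot be decoded in polynomial time below about $\theta^{-4}\epsilon^{-4}$ tasks. We give another one-round $\epsilon$-LADP mechanism that can be decoded in time quadratic in $n$ from $O(\theta^{-4}\epsilon^{-2}\log n)$ tasks. For experts of constant accuracy, this removes the gap entirely. We also prove that, in the low coordinate degree model, the trade-off between tasks and computation achieved by this mechanism is optimal up to constants among *all* one-round LADP mechanisms.

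**Keywords:** Differential Privacy · Crowdsourcing · Statistical-Computational Gaps

## 1 Introduction

In crowdsourcing, a server gives $m$ tasks to $n$ users of unknown ability and tries to infer the correct answers. The standard statistical model for this problem is due to Dawid and Skene [9]. Since answers may reveal a user's health or preferences, it is desirable to randomize them before they are sent [18, 22].

Wang and Xu [23] studied this problem under local attribute differential privacy (LADP), which protects each single answer. Their method applies randomized response to every answer and then runs the Dawid-Skene iteration. They compare it with majority voting on an instance with $n^\delta$ experts among spammers, where $\delta<1/2$. Their guarantee assumes $m\ge n$ and an initial vector that is already close to the truth, and they leave open how to find such a vector.

On this instance, finding the initial vector means finding fewer than $\sqrt n$ correlated rows in a random matrix, as in the planted clique problem. Without privacy this is easy, because two perfect experts give identical answers. So any difficulty comes from the noise, and *the noise is chosen by the designer*. This raises a question that, to our knowledge, has not been asked. Can two mechanisms with the same privacy, and the same statistical power up to constants, differ in whether their output can be decoded efficiently? If so, which mechanism is best?

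We answer both questions. Let the experts have accuracy $(1+\theta)/2$, and suppose there are enough of them that their private votes determine the truth. The table gives the number of tasks that is necessary and sufficient, up to constants. *Bounded degree* means that the server adds up statistics that each involve boundedly many users.

| Mechanism | Unlimited computation | Bounded degree |
|---|---|---|
| Randomized response | $\theta^{-2}\epsilon^{-2}\log n$ | $\theta^{-4}\epsilon^{-4}\log n$ |
| Best one-round LADP mechanism | $\theta^{-2}\epsilon^{-2}\log n$ | $\theta^{-4}\epsilon^{-2}\log n$ |

In detail, our contributions are the following.

- We propose a private block sketch, which releases one noisy bit for each block of about $\epsilon^{-2}$ answers. With no initial vector, the server identifies the experts exactly and gets arbitrarily close to the error exponent of [23]. It takes time $O(n^{2D}Dm)$, where $D=O(1+\log n/(m\theta^4\epsilon^2))$ (see Theorem 2).
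- We show that under every one-round LADP mechanism, estimators of smaller degree are almost uncorrelated with the truth (see Theorem 3). This is the main technical result. It rests on a moment inequality that holds for arbitrary LADP channels.
- We show that for randomized response $\epsilon^2$ must be replaced by $\epsilon^4$. This is unconditional in the degree model (see Theorem 4). Under a planted clique conjecture it holds, up to logarithms, against all polynomial-time algorithms (see Theorem 5).

For example, take perfect experts as in [23], $\epsilon=n^{-\beta}$ and $m=n^{3\beta}$, where $0<2\beta<\delta$. Randomized response then determines the ground truth, but under the conjecture no efficient server can extract it. With the block sketch, the server extracts it in time $O(n^2m)$.

## 2 Preliminaries

This section defines the privacy model, the inference problem and our measure of computation. Logarithms are natural. For a sign vector $x$, we write $x^{\oplus j}$ for $x$ with its $j$-th coordinate flipped.

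### 2.1 Local Attribute Differential Privacy

**Definition 1 ([22, 23]).** A randomizer $\mathcal R$ on $\{\pm1\}^m$ is $\epsilon$-LADP if $\mathbb P(\mathcal R(x)\in E)\le e^\epsilon\,\mathbb P(\mathcal R(x^{\oplus j})\in E)$ for all $x$, $j$ and events $E$.

A *mechanism* consists of one randomizer $\mathcal R_i$ per user, and user $i$ sends the single message $Z_i=\mathcal R_i(X_i)$. The randomizers may depend on public coins that are independent of the data. They must be $\epsilon$-LADP for every value of these coins.

Throughout, $0<\epsilon\le1$ and
$$\tau=\frac{e^\epsilon-1}{e^\epsilon+1}=\tanh(\epsilon/2)\in[\epsilon/3,\epsilon/2].$$
*Randomized response* with budget $\epsilon$ releases independent signs $\hat X_{ij}$ with $\mathbb E[\hat X_{ij}\mid X]=\tau X_{ij}$.

### 2.2 Problem Setting

The ground truth is $y^*\in\{\pm1\}^m$, and $S\subseteq[n]$ is an unknown set of $s$ experts. Given $y^*$ and $S$, the answers $X_{ij}\in\{\pm1\}$ are independent, with
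$$\mathbb E X_{ij}=\theta y_j^*\quad(i\in S),\qquad \mathbb E X_{ij}=0\quad(i\notin S),$$
where $0<\theta\le1$. The instance in [23, Section 4] has $\theta=1$ and $s=\lceil n^\delta\rceil$. We put $\rho=\theta\tau$. The collective private wisdom $\hat v$ of [23] satisfies $n\hat v=s\rho^2$, and their error bound is $2\exp(-s\rho^2/2)$.

For the degree bounds we use the *random instance*. Fix $\delta\in(0,1/2)$, take $n\ge4$, and let
$$k=n^\delta,\qquad \alpha=k/n\le 1/2,\qquad \Lambda=\log(n/k^2)=(1-2\delta)\log n .$$
In this instance $y^*$ is uniform, and each user is an expert independently with probability $\alpha$. We measure a real-valued estimator $f(Z)$ of one label, say $y_1^*$, by
$$\operatorname{Corr}(f)=\mathbb E[f\,y_1^*]\big/\sqrt{\mathbb E f^2}.$$

**Definition 2 (Coordinate degree [5, 14, 17]).** An estimator has *degree* at most $D$ if it is a sum of square-integrable functions, each depending on the public coins and on the messages of at most $D$ users.

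The summands are otherwise arbitrary. Thus this class contains all polynomials of degree $D$, however the messages are encoded. The vote count of majority voting has degree 1. Bounds on the degree are widely used as evidence of hardness, but they are not lower bounds on running time.

## 3 Main Method

We first describe a search procedure that works with any kind of sketch. We then give the private sketch and analyze it.

### 3.1 Finding Experts from Sketches

Suppose each user has sent two sketches $B_i^{(1)},B_i^{(2)}\in\{\pm1\}^M$. We say that they have *strength* $v$ if there are independent random variables $a_l^{(h)}\in[-1,1]$, for $h\in\{1,2\}$ and $l\in[M]$, such that:

- $\mathbb E(a_l^{(h)})^2\ge v$ for all $h,l$;
- given all these variables, the sketch bits are independent, and $B_{il}^{(h)}$ has mean $a_l^{(h)}$ for an expert and mean $0$ for a spammer.

Let $\lambda=\sqrt{20\log n}$. A user $i\notin T$ *agrees* with a set $T$ on sketch $h$ if
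$$\langle B_i^{(h)},w\rangle>\lambda\|w\|_2,\qquad w=\sum_{i'\in T}B_{i'}^{(h)}. \tag{1}$$
Consider an ordered tuple of $d=2D$ distinct users, with first half $T_1$ and second half $T_2$. It is *consistent* if every user of $T_2$ agrees with $T_1$ on sketch 1, and every user of $T_1$ agrees with $T_2$ on sketch 2. The *score* $N_i$ is the number of consistent tuples that begin with $i$. The estimated set of experts is
$$\hat S=\{i: N_i\ge\tfrac12\max\nolimits_{i'}N_{i'}\}. \tag{2}$$

Let $F=s(s-1)\cdots(s-d+1)$ be the number of tuples of experts, and let $N_i^0$ be the number of these that begin with $i$. So $N_i^0=F/s$ for an expert and $N_i^0=0$ for a spammer.

**Lemma 1.** Let $C_0=50000$ and $d=2D\le n$. Suppose the sketches have strength $v$, with $Mv\ge C_0\log n$ and $DMv^2\ge C_0\log n$. Then $\Delta=\sum_i|N_i-N_i^0|$ satisfies
$$(\mathbb E\Delta^2)^{1/2}\le4n^{-3}\max\{F,d!\}. \tag{3}$$
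If moreover $s\ge d$, then $\hat S=S$ with probability at least $1-144n^{-4}$.

### 3.2 Private Block Sketch

Randomized response gives about $m$ bits of strength about $\theta^2\epsilon^2$. On the other hand, a sum of $\epsilon^{-2}$ answers has typical size $1/\epsilon$, so its sign can be released with only a constant amount of noise. This gives about $m\epsilon^2$ bits of strength about $\theta^2$. The product $Mv$, which decides whether inference is possible, has the same order in both cases. The product $Mv^2$, which decides the cost of the search, is larger by a factor of order $\epsilon^{-2}$ in the second.

**Algorithm 1** Private Block Sketch Method

**Input:** privacy parameter $\epsilon$, budget fraction $\gamma\in(0,1)$, search parameter $D$.

1. Let $b=\lceil4/(\gamma\epsilon)^2\rceil$ and $M=\lfloor m/(2b)\rfloor$. Fix $2M$ disjoint blocks $J_{h,l}\subseteq[m]$ of size $b$. Draw public uniform signs $\sigma_1,\dots,\sigma_m$.
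2. Each user $i$ sends independent signs $B_{il}^{(h)}$ with means $\tanh\big(\frac{\gamma\epsilon}{4}\sum_{j\in J_{h,l}}\sigma_jX_{ij}\big)$.
3. In the same message, the user sends the randomized response $\hat X_i$ with budget $(1-\gamma)\epsilon$.
4. The server computes $\hat S$ by (2).
5. **Return** $\hat S$ and $\hat y_j=\operatorname{sign}\big(\sum_{i\in\hat S}\hat X_{ij}\big)$ for $j\in[m]$.

The public signs prevent the true labels in a block from systematically cancelling. The server uses $O(n^{2D}Dm)$ arithmetic operations.

**Theorem 1.** Algorithm 1 is $\epsilon$-LADP.

### 3.3 Theoretical Guarantees

Let $C=405C_0$. We have not optimized the constants.

**Theorem 2.** Assume $s\rho^2\ge4$, and let
$$m\ge\frac{C\log n}{\gamma^2\theta^2\tau^2},\qquad D=\Big\lceil\frac{C\log n}{\gamma^2m\theta^4\tau^2}\Big\rceil .$$
Then for every $y^*$ and $S$, Algorithm 1 returns $\hat S=S$ with probability at least $1-144n^{-4}$, and
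$$\frac1m\sum_{j}\mathbb P(\hat y_j\ne y_j^*)\le\exp\Big(-\frac{(1-\gamma)^2}{2}s\rho^2\Big)+144n^{-4}. \tag{4}$$

When $\theta=1$, the assumption on $m$ already gives $D=1$. For weaker experts there is a range of $m$ in which $D$ is large. The next theorem shows that no mechanism improves the order of $m$, and that in the degree model none avoids this range.

**Theorem 3.** In the random instance, the following hold for every $\epsilon$-LADP mechanism.

(a) If $m\theta^2\tau^2\le\Lambda/2$, then every estimator has $\operatorname{Corr}(f)^2\le2k/\sqrt n$.

(b) For any $m$, every estimator of degree
$$D\le\min\Big\{\frac{\Lambda}{960\,m\theta^4\tau^2},\ e^{\Lambda/4}\Big\}$$
has $\operatorname{Corr}(f)^2\le64k/\sqrt n$.

Both bounds tend to zero because $\delta<1/2$. The difficulty in (b) is that a randomizer may depend on the answers in an arbitrary nonlinear way, so its likelihood ratio has no explicit form. Lemma 5 in the appendix bounds the moments of the inner product of two such likelihood ratios. Privacy contributes the factor $m\tau^2$, and the noise in the answers contributes $\theta^2$ twice.

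## 4 Comparison with Randomized Response

Now suppose that the users send only their randomized responses, with the full budget $\epsilon$. The server can still run Steps 4 and 5, using two disjoint sets of $\lfloor m/2\rfloor$ coordinates of $\hat X_i$ as the sketches.

**Theorem 4.** (a) Assume $s\rho^2\ge4$ and $m\ge C\rho^{-2}\log n$. With $D=\lceil C\log n/(m\theta^4\tau^4)\rceil$, this procedure satisfies the conclusions of Theorem 2 with $\gamma=0$.

(b) In the random instance with randomized response, every estimator of degree $D\le\min\{\Lambda/(2m\theta^4\tau^4),\,e^{\Lambda/4}\}$ has $\operatorname{Corr}(f)^2\le64k/\sqrt n$.

By Theorems 3(a) and 4(a), randomized response needs the optimal order of tasks when computation is free. To compare computational costs, let $D_{\rm RR}$ be the least degree of an estimator with $\operatorname{Corr}(f)\ge1/2$ under randomized response. Let $D_{\rm opt}$ be the least such degree over all $\epsilon$-LADP mechanisms.

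**Corollary 1.** Let $n\to\infty$ with $k\rho^2\to\infty$ and $m\rho^2\ge4C\log n$. Then
$$D_{\rm opt}=\Theta\Big(1+\frac{\log n}{m\theta^4\epsilon^2}\Big),\qquad D_{\rm RR}=\Theta\Big(1+\frac{\log n}{m\theta^4\epsilon^4}\Big).$$
Each formula holds whenever its right side is $n^{o(1)}$, with constants depending only on $\delta$.

For randomized response we can also go beyond the degree model. We use the $k$-part bipartite planted clique conjecture of Brennan and Bresler [4, Conjecture 2.3], and need only the following form of it.

**Conjecture 1 ([4]).** Split the columns of an $n\times m'$ sign matrix into $r$ known groups of equal size. Under $H_0$ the matrix is uniform. Under $H_1$, choose $k$ rows and one column from each group uniformly, set the resulting submatrix to $+1$, and leave the rest uniform. Suppose $n$ and $m'$ are polynomially related, $k=o(\sqrt n)$ and $r=o(\sqrt{m'})$. Then no randomized polynomial-time test has both error probabilities tending to zero.

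**Theorem 5.** Assume Conjecture 1 and fix $c>0$. Let $y^*$ be uniform, and let $S$ be a uniform set of exactly $k=\lceil n^\delta\rceil$ users. Suppose $m\ge n^{\Omega(1)}$ and
$$k\rho^2\to\infty,\qquad \frac{m\rho^2}{\log n}\to\infty,\qquad m\rho^4\log^4n\to0. \tag{5}$$
Then no polynomial-time algorithm, given the randomized responses, labels at least a fraction $\frac12+c$ of the tasks correctly with probability tending to one.

If $\theta$ is constant, then throughout the range (5) Algorithm 1 with $\gamma=1/2$ has vanishing error and runs in time $O(n^2m)$.

This separation concerns surveys with more users than questions. If $m\ge n$, as in [23], and $k\rho^2\ge4$, then $m\rho^4\ge16n/k^2$. In that case Theorem 4(a) applies with $D=1$ for large $n$, so on this instance no initial vector is needed.

## 5 Related Work

Locally private ground truth inference was studied in [18, 22, 23]. Our model and instance come from [23], which builds on the non-private analysis of Gao and Zhou [11]. Crowds of experts and spammers also appear in [16]. Estimators that need no initial vector are known without privacy [2, 24], and they can be applied after randomized response. For example, to estimate the reliabilities within $\rho/3$, the guarantee of Bonald and Combes [2] asks for order $\max\{\rho^{-6},\,nk^{-2}\rho^{-4}\}\log n$ tasks. Theorem 5 shows that, under Conjecture 1, no improvement of the estimator alone can reach the rate of Theorem 2.

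Statistically optimal local mechanisms were studied by Kairouz, Oh and Viswanath [15], without regard to the cost of decoding. Computational gaps caused by privacy are known in the central model [8, 12]. The idea of adding up a block of data before randomizing it is not ours: Chakraborty, Auddy and Cai [7] use batching to estimate a correlation between two private servers. What is new here is that it removes a computational barrier, and that no mechanism does better in the degree model.

Searching over small subsets in order to trade time for signal strength is familiar from sparse PCA [10]. Coordinate degree was proposed by Hopkins [14] and developed in [5, 17]. Kunisky [17] treats a wide class of scalar channels through their Fisher information, whereas our bound is uniform over channels that act on a whole answer vector. Lemma 6 adapts the cumulant method of Schramm and Wein [21]. Lemmas 4 and 5 use the moving exponent argument of Gross [13] and the entropy method of [1, 3]. The reduction in Theorem 5 applies two known tools, rejection kernels [6, 19] and Bernoulli rotations [4].

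## 6 Conclusion

We showed that the choice of LADP mechanism affects the cost of inferring the ground truth. Randomized response keeps enough information but makes it hard to extract. The block sketch avoids this, and it has the optimal degree among all one-round mechanisms.

Several questions remain. First, Theorem 3(b) is a bound in a restricted model, and we do not know a reduction that covers all mechanisms at once. Second, we do not know whether interaction can beat the rate $\theta^{-4}\epsilon^{-2}$ efficiently. Finally, the optimal trade-off for general abilities and general confusion matrices is open.

## A Omitted Proofs

### Proof of Lemma 1

We bound the probability that a fixed tuple is classified wrongly, and then sum over tuples.

*Tuples with spammers.* Given $w$, a spammer satisfies (1) with probability at most $e^{-\lambda^2/2}=n^{-10}$, by Hoeffding's inequality. Condition on the variables $a_l^{(h)}$, so that the two sketches are independent. Within one sketch, the tests of different users are independent given $w$. Hence a tuple with $u$ spammers is consistent with probability at most $n^{-10u}$.

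*Tuples of experts.* Fix a sketch $h$, a set $T$ of $D$ experts and another expert $i$. Write $a=a^{(h)}$, $A=\|a\|_2^2$ and $w=Da+\xi$. Each of the following fails with probability at most $n^{-10}$.

1. $A\ge Mv/2$. By Chernoff's bound, this fails with probability at most $e^{-Mv/8}$.
2. $\langle a,\xi\rangle\ge-\lambda\sqrt{DA}$. This is Hoeffding's inequality given $a$.
3. $\|\xi\|_2\le3\sqrt{DM}$. Given $a$, the $\xi_l$ are independent and sub-Gaussian with variance proxy $D$, so $\mathbb Ee^{\xi_l^2/(4D)}\le\sqrt2$. The failure probability is at most $2^{M/2}e^{-9M/4}\le e^{-M}$.

The first event and the assumptions give $A\ge64\lambda^2$ and $DA^2\ge576\lambda^2M$. So on all three events,
$$2\lambda\|w\|_2\le2\lambda D\sqrt A+6\lambda\sqrt{DM}\le\frac{DA}2<DA-\lambda\sqrt{DA}\le\langle a,w\rangle .$$
Given such $a$ and $w$, Hoeffding's inequality shows that user $i$ fails (1) with probability at most $n^{-10}$. Therefore a tuple of experts is inconsistent with probability at most $4dn^{-10}\le4n^{-9}$.

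*Summation.* The number of ordered $(d-u)$-tuples of distinct experts is at most $\max\{F,d!\}$. So at most $n^{2u}\max\{F,d!\}$ tuples contain exactly $u$ spammers. Since $\Delta$ is at most the number of wrongly classified tuples, Minkowski's inequality gives
$$(\mathbb E\Delta^2)^{1/2}\le\Big(2n^{-9/2}+\sum_{u\ge1}n^{2u-5u}\Big)\max\{F,d!\},$$
which implies (3).

If $s\ge d$, then $F\ge d!$, and Markov's inequality gives $\mathbb P(\Delta\ge F/(3s))\le144n^{-4}$. Outside this event, $sN_i/F$ lies in $(2/3,4/3)$ for experts and is below $1/3$ for spammers. Hence $\hat S=S$. ∎

### Proof of Theorem 1

Fix $\sigma$. A sign with mean $\tanh u$ equals $z$ with probability $(1+e^{-2zu})^{-1}$, and the logarithm of this is 2-Lipschitz in $u$. Flipping one answer affects at most one block, where it changes $u$ by $\gamma\epsilon/2$. So Step 2 is $\gamma\epsilon$-LADP. Step 3 is $(1-\gamma)\epsilon$-LADP and uses independent coins, so the likelihood ratios multiply. ∎

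### Proof of Theorem 2

Put $c=\gamma\epsilon/4$ and $\phi(x)=\tanh(c\sum_{j\le b}x_j)$. Note that $1/4\le c^2b\le5/16$. Since $\phi$ is odd, the bits of a spammer have mean zero. Given $\sigma$, the bit of an expert on block $J$ has mean
$$a=\sum_{I\subseteq J}\hat\phi(I)\,\theta^{|I|}\prod_{j\in I}\sigma_jy_j^*,$$
where $\hat\phi(I)$ are the Fourier coefficients of $\phi$. These means are independent across blocks.

Let $U$ be a sum of $b-1$ uniform signs. Since $\tanh'(u)\ge1-u^2$,
$$\hat\phi(\{j\})=\frac c2\int_{-1}^1\mathbb E\tanh'\big(c(U+u)\big)\,du\ge c(1-c^2b)\ge\frac{11c}{16}.$$
Parseval's identity gives $\mathbb E_\sigma a^2\ge\theta^2b(11c/16)^2\ge\theta^2/9$. So the sketches have strength $v=\theta^2/9$.

We have $b\le5/(\gamma\epsilon)^2$ and $m\ge2b$, so $M\ge m/(4b)\ge\gamma^2m\tau^2/5$. Thus $Mv\ge C_0\log n$ and $DMv^2\ge C_0\log n$. Also $D\le\lceil\theta^{-2}\rceil$, so $2D\le4\theta^{-2}\le s$. Lemma 1 gives the first claim.

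For an expert, $\mathbb E[y_j^*\hat X_{ij}]=\rho_1:=\theta\tanh((1-\gamma)\epsilon/2)$, and $\rho_1\ge(1-\gamma)\rho$ by concavity. By Hoeffding's inequality,
$$\mathbb P(\hat y_j\neq y_j^*)\le\mathbb P(\hat S\ne S)+\mathbb P\Big(y_j^*\sum_{i\in S}\hat X_{ij}\le0\Big)\le144n^{-4}+e^{-s\rho_1^2/2}.\qquad∎$$

### Proof of Theorem 3

By Jensen's inequality, a bound on $\operatorname{Corr}$ for every value of the public coins implies the same bound overall. So we fix the coins.

We first study one $\epsilon$-LADP randomizer. Let $Q$ be the law of its output on a uniform input, which is the law of a spammer's message. Let $p_x(z)$ be the density, with respect to $Q$, of its output on input $x$. Let $\pi_y$ be the product law on $\{\pm1\}^m$ with mean $\theta y$. When the truth is $y$, an expert's message has law $P_y=L_yQ$, where
$$L_y(z)=\mathbb E_{x\sim\pi_y}\,p_x(z).$$
All these densities lie in $[e^{-m\epsilon},e^{m\epsilon}]$, so the integrals below are finite and may be differentiated. Expectations over $y$ and $y'$ refer to independent uniform vectors. We have $\mathbb E_QL_y=1$ for every $y$, and $\mathbb E_yL_y(z)=1$ for almost every $z$.

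The following lemma is the only place where the privacy level matters.

**Lemma 2.** For almost every $z$, we have $\mathbb E_yL_y(z)^2\le e^{m\rho^2}$ and $\mathbb E_yL_y(z)^4\le e^{7m\rho^2}$.

*Proof.* By LADP, $p_x(z)=c(1+\beta x_j)$, where $c>0$ and $|\beta|\le\tau$ do not depend on $x_j$. Averaging over $\pi_y$ gives $L_y(z)=c'(1+\beta'y_j)$, where $c'>0$ and $|\beta'|\le\rho$ do not depend on $y_j$.

So under the probability density $y\mapsto L_y(z)$, the mean of $y_j$ given all other coordinates lies in $[-\rho,\rho]$. The same then holds given $y_1,\dots,y_{j-1}$. The chain rule yields
$$L_y(z)=\prod_j\big(1+\beta_j(y_1,\dots,y_{j-1})\,y_j\big),\qquad|\beta_j|\le\rho .$$
Integrating from the last coordinate to the first bounds the two moments by $(1+\rho^2)^m$ and $(1+6\rho^2+\rho^4)^m$. ∎

**Lemma 3.** Let $\theta\le1/2$, let $h(z)$ be positive and bounded, and put $H(y)=\mathbb E_{P_y}h$. Fix $y$ and let $\nu=hP_y/H(y)$. Then
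$$\sum_j\big(\log H(y)-\log H(y^{\oplus j})\big)^2\le40\,\theta^2\,\mathrm{KL}(\nu\|P_y).$$

*Proof.* Reweight the joint law of the input $x\sim\pi_y$ and the message $z$ by $h(z)/H(y)$. Let $\tilde\nu$ be the resulting law of $x$. By data processing, $\mathrm{KL}(\tilde\nu\|\pi_y)\le\mathrm{KL}(\nu\|P_y)$.

Put $\zeta_j=\mathbb E_{\tilde\nu}[x_jy_j]-\theta$. As $\pi_y$ is a product law, $\mathrm{KL}(\tilde\nu\|\pi_y)$ is at least the sum of the marginal divergences. Pinsker's inequality then gives $\sum_j\zeta_j^2\le2\,\mathrm{KL}(\nu\|P_y)$. Next,
$$\frac{H(y^{\oplus j})}{H(y)}=\mathbb E_{\tilde\nu}\frac{1-\theta x_jy_j}{1+\theta x_jy_j}=1-\frac{2\theta\zeta_j}{1-\theta^2}.$$
This ratio is at least $1/3$, and $|\log u|\le\frac32(\log3)|u-1|$ for $u\ge1/3$. So its logarithm has absolute value at most $4(\log3)\theta|\zeta_j|$. The claim follows since $32\log^23<40$. ∎

For a function $\Psi$ on a cube, let $V_\Psi(y)=\sum_j(\Psi(y)-\Psi(y^{\oplus j}))_+^2$. For $t>0$, let $\tilde{\mathbb E}$ denote expectation under the law proportional to $e^{t\Psi}$. Let $\mathcal E$ be the KL divergence of this law from the uniform law.

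The logarithmic Sobolev inequality on the cube [13, 3] states that $\operatorname{Ent}(g^2)\le\sum_j\mathbb E(g(y)-g(y^{\oplus j}))_+^2$, where $\operatorname{Ent}(u)=\mathbb E[u\log u]-\mathbb Eu\log\mathbb Eu$. Taking $g=e^{t\Psi/2}$ and using $1-e^{-u}\le u$ gives the first relation below. The second follows by differentiation.
$$\mathcal E\le\frac{t^2}4\,\tilde{\mathbb E}V_\Psi,\qquad \frac{d}{dt}\Big(\frac1t\log\mathbb Ee^{t\Psi}\Big)=\frac{\mathcal E}{t^2}. \tag{6}$$
For $q\ge1$, define $u_q(y)=\frac1q\log\mathbb E_QL_y^q\ge0$.

**Lemma 4.** If $\theta\le1/2$ and $0<t\le1/(120\theta^2)$, then $\log\mathbb E_ye^{tu_3(y)}\le2tm\rho^2$.

*Proof.* Fix $y$ and $q>1$, and apply Lemma 3 with $h=L_y^{q-1}$. Hölder's inequality gives $\log H(y')\le(q-1)u_q(y)+u_q(y')$, with equality at $y'=y$. Therefore
$$u_q(y)-u_q(y^{\oplus j})\le\log H(y)-\log H(y^{\oplus j}).$$
The function $\psi(q)=qu_q(y)$ is convex, and $\psi'(1)=\mathrm{KL}(P_y\|Q)\ge0$. So $\psi'(q)\ge0$, and
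$$\mathrm{KL}(\nu\|P_y)=(q-1)\psi'(q)-\psi(q)\le q\psi'(q)-\psi(q)=q^2\,\partial_qu_q(y).$$
Hence $V_{u_q}\le40\theta^2q^2\,\partial_qu_q$ pointwise.

Now let $q$ decrease as $t$ increases. For $t\ge4$, set $1/q(t)=\frac14+10\theta^2(t-4)$, so that $q'=-10\theta^2q^2$. Then $q(4)=4$, and $q(t_*)=3$ at $t_*=4+1/(120\theta^2)$. Let $G(t)=\frac1t\log\mathbb E_ye^{tu_{q(t)}(y)}$. By (6), on $[4,t_*]$,
$$G'(t)=\frac{\mathcal E}{t^2}+q'\,\tilde{\mathbb E}\,\partial_qu_q\le(10\theta^2q^2+q')\,\tilde{\mathbb E}\,\partial_qu_q=0 .$$
So $G(t_*)\le G(4)=\frac14\log\mathbb E_y\mathbb E_QL_y^4\le2m\rho^2$, by Lemma 2. This is the claimed bound at exponent $t_*$. Jensen's inequality gives it for all smaller exponents. ∎

We can now prove the moment inequality. Define $K(y,y')=\mathbb E_Q[L_yL_{y'}]$.

**Lemma 5.** For every $\epsilon$-LADP randomizer and $1\le D\le1/(85\theta^2)$,
$$\big(\mathbb E_{y,y'}|K(y,y')-1|^D\big)^{1/D}\le2\exp\big(240\,Dm\theta^4\tau^2\big).$$

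*Proof.* The assumption forces $\theta\le1/2$. Let $\Psi=(\log K)_+$, a function on $\{\pm1\}^{2m}$. Where $K\le1$, we have $V_\Psi=0$. Where $K>1$, apply Lemma 3 with $h=L_{y'}$, so that $H(y)=K(y,y')$. By Jensen's and Hölder's inequalities,
$$\mathrm{KL}(\nu\|P_y)=\mathbb E_\nu\log\frac{L_{y'}}K\le\log\frac{\mathbb E_Q[L_yL_{y'}^2]}{K^2}\le u_3(y)+2u_3(y').$$
This controls the flips of $y$, and the flips of $y'$ are symmetric. Since taking positive parts is 1-Lipschitz, we obtain everywhere
$$V_\Psi(y,y')\le120\,\theta^2\big(u_3(y)+u_3(y')\big).$$

Let $0<t\le D$. The variational formula for the divergence gives $\tilde{\mathbb E}Y\le\mathcal E+\log\mathbb Ee^Y$ for any $Y$. Take $Y=t^2V_\Psi/2$. By (6), $2\mathcal E\le\tilde{\mathbb E}Y$, and so
$$\mathcal E\le\log\mathbb Ee^{t^2V_\Psi/2}\le2\log\mathbb E_ye^{60t^2\theta^2u_3(y)}\le240\,t^2\theta^2m\rho^2 .$$
The last step is Lemma 4, which applies because $60t^2\theta^2\le1/(120\theta^2)$. Integrating the second relation in (6) from $0$ to $D$ gives
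$$\frac1D\log\mathbb Ee^{D\Psi}\le\mathbb E\Psi+240\,Dm\theta^4\tau^2 .$$
Finally, $\mathbb EK=1$, so $\mathbb E\Psi\le\log\mathbb E\max\{K,1\}\le\log2$. Since $|K-1|\le e^\Psi$, the lemma follows. ∎

We return to all $n$ users. Write $Q_i$, $L_{i,y}$, $P_{i,y}$ and $K_i$ for the objects attached to $\mathcal R_i$, and put $\ell_{i,y}=L_{i,y}-1$. Given $y^*=y$, the messages are independent with laws $(1+\alpha\ell_{i,y})Q_i$.

**Lemma 6.** Suppose $(\mathbb E|K_i-1|^D)^{1/D}\le\Gamma$ for all $i$. Then every estimator of degree at most $D$ satisfies
$$\operatorname{Corr}(f)^2\le\sum_{t=1}^D\big(16D\Gamma k^2/n\big)^t .$$
In particular, if $D\le e^{\Lambda/4}$ and $\Gamma\le2e^{\Lambda/4}$, then $\operatorname{Corr}(f)^2\le64k/\sqrt n$.

*Proof.* Norms and inner products refer to $\bigotimes_iQ_i$. Take the Efron-Stein decomposition $f=\sum_{|T|\le D}f_T$ [20, Section 8.3]. Here $f_T$ depends only on $z_T$ and has mean zero in each of its arguments. Define
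$$e_T=\mathbb E_y\prod_{i\in T}\ell_{i,y}(z_i),\qquad c_T=\mathbb E_y\Big[y_1\prod_{i\in T}\ell_{i,y}(z_i)\Big].$$
Then $\mathbb E[fy_1^*]=\sum_T\alpha^{|T|}\langle f_T,c_T\rangle$. Since $e_\emptyset=1$, we can define functions $\kappa_T(z_T)$ recursively by
$$c_T=\sum_{U\subseteq T}\kappa_U\,e_{T\setminus U}. \tag{7}$$
Note that $\kappa_\emptyset=c_\emptyset=0$.

Generate the messages as follows. First draw $W\sim\bigotimes_iQ_i$, independently of everything else. Then set $Z_i=W_i$ for each spammer, and draw the experts' messages afresh. Given $W$ and $y^*=y$, the messages are independent with laws $(1-\alpha)\delta_{W_i}+\alpha P_{i,y}$, where $\delta_{W_i}$ is a point mass. Hence $\mathbb E[f\mid W]=\sum_Ug_U(W_U)$, where
$$g_U=(1-\alpha)^{|U|}\sum_{T\supseteq U}\alpha^{|T\setminus U|}\int f_T\,e_{T\setminus U}\prod_{i\in T\setminus U}dQ_i .$$
Here we replaced $L_{i,y}$ by $\ell_{i,y}$, which is allowed because $f_T$ has mean zero in each argument.

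Each $g_U$ also has mean zero in each argument, so the $g_U$ are orthogonal. Jensen's inequality gives $\sum_U\|g_U\|^2\le\mathbb Ef^2$. By (7),
$$\mathbb E[fy_1^*]=\sum_U\Big(\frac\alpha{1-\alpha}\Big)^{|U|}\langle g_U,\kappa_U\rangle .$$
The Cauchy-Schwarz inequality and $\alpha\le1/2$ now yield
$$\operatorname{Corr}(f)^2\le\sum_{1\le|U|\le D}(2\alpha)^{2|U|}\|\kappa_U\|^2. \tag{8}$$

Let $|T|=t\le D$. Both $\|e_T\|^2$ and $\|c_T\|^2$ are at most $\mathbb E_{y,y'}\prod_{i\in T}|K_i-1|$, which is at most $\Gamma^t$ by Hölder's inequality. The two factors in each term of (7) depend on disjoint variables, so their norms multiply. By induction on $t$,
$$\|\kappa_T\|\le\Gamma^{t/2}\sum_{u=0}^{t-1}\binom tu2^uu!\le\Gamma^{t/2}\,2^tt!\,(e^{1/2}-1)\le\Gamma^{t/2}\,2^tt! ,$$
where the term $u=0$ accounts for $c_T$. Substituting into (8), with $\binom nt\le n^t/t!$ and $t!\le D^t$, proves the first claim.

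For the second claim, the ratio of the geometric series is at most $32e^{-\Lambda/2}=32k/\sqrt n$. If this is at most $1/2$, we sum the series. Otherwise the claim is trivial, since $\operatorname{Corr}(f)^2\le1$. ∎

We now finish the proof of Theorem 3.

(a) Bound the mutual information using the reference law $\bigotimes_iQ_i$, and bound each KL divergence by the $\chi^2$ divergence. By Lemma 2,
$$I(y^*;Z)\le\sum_i\alpha^2\,\mathbb E_y\mathbb E_{Q_i}\ell_{i,y}^2\le\frac{k^2}ne^{m\rho^2}\le\frac k{\sqrt n}.$$
By the Cauchy-Schwarz and Pinsker inequalities, $\operatorname{Corr}(f)^2\le\mathbb E\big(\mathbb E[y_1^*\mid Z]\big)^2\le2I(y^*;Z)$.

(b) By (a), we may assume $m\rho^2>\Lambda/2$. Then $D\le1/(480\theta^2)$. Estimators of degree 0 have correlation zero. For $D\ge1$, Lemma 5 shows that we may take $\Gamma=2e^{\Lambda/4}$ in Lemma 6. ∎

### Proof of Theorem 4

(a) The sketches have strength $v=\rho^2$, with deterministic means $\rho y_j^*$, and $M\ge m/3$. Also $2D\le2\lceil\rho^{-2}\rceil\le4\rho^{-2}\le s$. So Lemma 1 applies, and the last step of the proof of Theorem 2 gives (4) with $\gamma=0$.

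(b) Here $Q$ is uniform and $L_y(z)=\prod_j(1+\rho y_jz_j)$. Thus
$$0\le K(y,y')=\prod_j(1+\rho^2y_jy_j')\le e^{\rho^2\langle y,y'\rangle},$$
and $\mathbb EK^D\le e^{D^2m\rho^4/2}$. It follows that $(\mathbb E|K-1|^D)^{1/D}\le2e^{Dm\rho^4/2}\le2e^{\Lambda/4}$. Now apply Lemma 6. ∎

### Proof of Corollary 1

The lower bounds follow from Theorems 3(b) and 4(b), because $e^{\Lambda/4}=n^{\Omega(1)}$ and estimators of degree 0 have correlation zero.

For the upper bounds, use the sketches and the value of $D$ from Theorem 2 with $\gamma=1/2$, or from Theorem 4(a). In both cases $d=2D=n^{o(1)}$, and the conditions of Lemma 1 for (3) hold for every $S$. An expert's vote satisfies $\mathbb E[y_1^*\hat X_{i1}]=\rho_1\ge\rho/2$. The estimator $f=\sum_iN_i\hat X_{i1}$ has degree at most $d$. We compare it with $f^0=\sum_iN_i^0\hat X_{i1}$.

Now $s$ is binomial, and $\mathbb E[f^0y_1^*]=\rho_1\mathbb EF$. Moreover,
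$$\mathbb E(f^0)^2\le\mathbb E\Big[F^2\Big(\rho_1^2+\frac2{s+1}\Big)\Big]\le\Big(\rho_1^2+\frac2k\Big)\mathbb EF^2 .$$
The last step is Chebyshev's association inequality, as $F$ is nondecreasing in $s$, together with $\mathbb E(s+1)^{-1}\le1/k$.

For independent uniform $d$-subsets $T,T'$ of $[n]$,
$$\frac{\mathbb EF^2}{(\mathbb EF)^2}=\mathbb E\,\alpha^{-|T\cap T'|}\le\sum_{u=0}^d\binom du\Big(\frac d{n\alpha}\Big)^u\le e^{d^2/k}\to1 .$$
Since $k\rho_1^2\to\infty$, we get $\operatorname{Corr}(f^0)\to1$. Finally, $|f-f^0|\le\Delta$, and $\mathbb EF\ge(k/2)^d\ge d!$ for large $n$. So (3) gives
$$\big(\mathbb E(f-f^0)^2\big)^{1/2}=O(n^{-3}\,\mathbb EF)=o(\rho_1\mathbb EF).$$
Hence $\operatorname{Corr}(f)\to1$. ∎

### Proof of Theorem 5

We turn an instance of Conjecture 1 into randomized responses, and then use the algorithm's output as a test. As usual in such reductions, real numbers are computed to polynomially many bits, which changes the laws by $o(1)$ in total variation.

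*Parameters.* The assumptions give $\rho\le n^{-\Omega(1)}$, and $\rho^{-2}\le m\le\rho^{-4}\le k^2\le n$ for large $n$. Choose a power of two $b$ with $1/8<b\rho^2\log^2n\le1/4$. Let $r=\lceil m/b\rceil$ and $m'=rb\le2m$. Then
$$r^2/m'=m'/b^2\le128\,m\rho^4\log^4n\to0,$$
so Conjecture 1 applies.

Let $\Phi$ be the standard normal distribution function, and let $\varphi_\mu$ be the density of $\mathcal N(\mu,1)$. Define $\mu$ by $2\Phi(\mu/\sqrt b)-1=\rho$. For large $n$, we have $\mu\le2\rho\sqrt b\le1/\log n$.

*From signs to Gaussians.* Replace each entry $+1$ by a sample from $\varphi_\mu$. Replace each entry $-1$ by a sample from the density $(2\varphi_0-\varphi_\mu)_+/(1+\eta)$, where
$$\eta=\int(\varphi_\mu-2\varphi_0)_+\le1-\Phi\Big(\frac{\log2}\mu-\frac\mu2\Big)=n^{-\omega(1)}.$$
The latter density can be sampled by rejection from $\varphi_0$, with acceptance probability at least $1/2$. A uniform sign is mapped to within $\eta$ of $\mathcal N(0,1)$ in total variation. So, up to total variation $o(1)$ and given the planted positions, the entries are independent Gaussians of variance 1. They have mean $\mu$ on the planted submatrix and mean 0 elsewhere.

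*Spreading the signal.* Let $\mathbf H$ be a $b\times b$ Hadamard matrix. In each row, multiply the $b$ entries of each group by the orthogonal matrix $\mathbf H/\sqrt b$. The noise keeps its law. Each group contains exactly one planted column, so all planted rows now have the same mean vector, with entries $\pm\mu/\sqrt b$.

Multiply each column by an independent uniform sign, keep the first $m$ columns, and take the sign of every entry. Call the result $\hat X$. Up to total variation $o(1)$, it is uniform under $H_0$. Under $H_1$, by the choice of $\mu$, it has the law of the randomized responses in the theorem.

*The test.* Suppose an algorithm as in the theorem exists, and run it on $\hat X$ to obtain $\hat y$. Declare $H_1$ if the $k$ largest values of $\langle\hat X_i,\hat y\rangle$ sum to at least $ckm\rho$.

Under $H_1$, condition on $y^*$ and $S$. Under either hypothesis, Hoeffding's inequality and a union bound show that
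$$\Big|\sum_{i\in T}\langle\hat X_i-\mathbb E\hat X_i,u\rangle\Big|<ckm\rho\qquad\text{for all }|T|=k\text{ and }u\in\{\pm1\}^m,$$
except with probability $2n^k2^me^{-c^2km\rho^2/2}+o(1)$. This tends to zero by (5).

On this event, the test is correct under $H_0$. Under $H_1$, success of the algorithm means $\langle y^*,\hat y\rangle\ge2cm$, and then
$$\sum_{i\in S}\langle\hat X_i,\hat y\rangle>2ckm\rho-ckm\rho=ckm\rho .$$
So both error probabilities tend to zero, which contradicts Conjecture 1. ∎
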